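\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rdim}{\operatorname{Rdim}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\hind}{\mathrm{hind}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Characterization of Learnability and Asymptotic Regret\\
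for Adversarial Noisy Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which contextual bandit problems can be learned from noisy rewards when the contexts are adversarial. Contexts and arms may be infinite in number, and the reward class and the benchmark are arbitrary, so both the realizable and the agnostic model are covered. Call a learner \emph{blind} if it sees the contexts but no rewards. We prove that the minimax regret per round converges to the least level of average regret that a blind learner attains with probability bounded away from zero, uniformly in the horizon. The formula holds for oblivious and for adaptive adversaries. In the adaptive case, learnability is also equivalent to learning from boundedly many unlabeled counterexamples. In contrast with the context-free theorem of \citet{hw26}, the two notions of learnability differ. Convexity reconciles them: adaptivity then at most doubles the asymptotic regret, after a polynomial increase of the horizon, and the factor two is optimal. Finally, a convex problem is learnable if and only if, at every scale, its maximin volume is bounded below uniformly over contexts and a Littlestone-type dimension is finite.
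\end{abstract}

\noindent\textbf{Keywords:} Learning Theory, Contextual Bandits, Adaptive Adversaries, Learnability

\section{Introduction}\label{sec:intro}

In a contextual bandit, the learner receives side information before it selects an arm, and it observes a reward only for that arm. A recommender, for instance, sees a user, displays one item and records one response. There are two standard ways to express prior knowledge. In the \emph{realizable} model, the mean rewards are given by an unknown member of a regression class \citep{fr20}. In the \emph{agnostic} model, the rewards may change from round to round, and the learner competes with a class of policies \citep{auer02}. We study both, with contexts chosen by an adversary.

The following formulation treats them together. Let $\cX$ be a set of contexts and $\Pi$ a standard Borel space of arms. An \emph{instance} is a pair $z=(x,f)$ with $x\in\cX$ and $f:\Pi\to[0,1]$ measurable. A \emph{hypothesis} is a function $h:\dom(h)\to[0,1]$ on a nonempty set of instances. Its domain lists the instances that may occur, and $h(z)$ is the reward that the learner is asked to match. The learner knows a nonempty class $\cH$ of hypotheses.
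\begin{itemize}
\item \emph{Realizable model.} Each $\varphi:\cX\times\Pi\to[0,1]$ in a class $\Phi$ gives the hypothesis with domain $\{(x,\varphi(x,\cdot)):x\in\cX\}$ and value $h(x,f)=\sup_\pi f(\pi)$.
\item \emph{Agnostic model.} Given reward classes $\cF_x$, each policy $\psi:\cX\to\Pi$ in a class $\Psi$ gives the hypothesis with domain $\{(x,f):f\in\cF_x\}$ and value $h(x,f)=f(\psi(x))$. The value $c\,f(\psi(x))$ gives $c$-approximate regret.
\end{itemize}
In round $t$ the adversary picks $z_t=(x_t,f_t)$. The learner sees $x_t$, plays $\pi_t$, and observes $r_t\in[0,1]$, whose conditional mean is $f_t(\pi_t)$ and whose law is otherwise up to the adversary. All the $z_t$ must lie in the domain of one $h\in\cH$, and
\[
\Reg_T=\sum_{t=1}^T\bigl(h(z_t)-f_t(\pi_t)\bigr).
\]
An \emph{oblivious} adversary fixes $h$ and $z_1,\dots,z_T$ in advance. An \emph{adaptive} adversary fixes $h$ in advance and picks $z_t$ after seeing the earlier arms and rewards. This is the usual adversary of the realizable model, and it gives pseudo-regret in the agnostic model. A \emph{hindsight} adversary is adaptive and also postpones the choice of $h$, so that $\Reg_T$ is the supremum over all consistent $h$.\footnote{A learner is given, for each sequence of contexts, by probability kernels from past arms and rewards to $\Pi$, or equivalently by measurable functions of a private seed \citep{aumann64}. Adversaries may randomize, and their choices and final benchmark are measurable in the history. Each adversary draws its contexts from a countable subset of $\cX$ of its own choosing, unknown to the learner. This convention spares us a $\sigma$-algebra on $\cX$.}

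For $\fA\in\{\obl,\ad,\hind\}$, let $R^\fA(T)$ be the minimax value of $\E[\Reg_T]$. Restarting the learner shows that $R^\fA$ is subadditive. Hence the \emph{asymptotic regret}
\[
\rho^\fA:=\lim_{T\to\infty}\frac{R^\fA(T)}{T}=\inf_{T\ge1}\frac{R^\fA(T)}{T}
\]
exists, and $\rho^\obl\le\rho^\ad\le\rho^\hind$. The class $\cH$ is \emph{learnable} against $\fA$ if $\rho^\fA\le0$. We ask:
\begin{center}
\emph{Which contextual bandit problems are learnable, and how much regret do the others force?}
\end{center}

Without contexts, learnability is understood. \citet{hw25} and \citet{chen24} characterize it for a stochastic class $\cF$ by positivity, for all $\alpha>0$, of the generalized maximin volume
\[
\gamma_{\cF,\alpha}=\sup_{p\in\Delta(\Pi)}\ \inf_{f\in\cF}\ \P_{\pi\sim p}\bigl(\sup f-f(\pi)\le\alpha\bigr).
\]
\citet{hw26} prove that $\gamma_{\co(\cF),\alpha}$ does the same for adversarial rewards, where $\co$ denotes finite convex combinations. Their condition applies to both oblivious and hindsight adversaries; they call the latter adaptive.

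With contexts, less is known. \citet{fr20} show that online regression suffices when there are finitely many arms. \citet{chen24} treat i.i.d.\ contexts. \citet{cr25} allow adversarial contexts and, as we do, describe the adversary by a family of constraint sets. Their bounds differ by the logarithm of the size of that family, much as those of \citet{foster22} differ by $\log|\Pi|$. A necessary and sufficient condition is known for classification with zero-one rewards: finiteness of the bandit Littlestone dimension \citep{dsbs15,dh13,raman24}. We are not aware of one for general reward classes.

Our answer uses the following quantity. A learner is \emph{blind} if its arms do not depend on the rewards. It may randomize, and it may remember the contexts.

\begin{definition}[Contextual maximin volume]
For $\fA\in\{\obl,\ad\}$ and $\alpha\in\mathbb R$, let
\[
\gamma^\fA_\alpha=\inf_{T\ge1}\ \sup_{B\text{ blind}}\ \inf_{\mathrm{Adv}\in\fA}\ \P_{B,\mathrm{Adv}}\bigl(\Reg_T\le\alpha T\bigr).
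\]
\end{definition}

\begin{theorem}[Characterization of learnability]\label{thm:main}
For every class $\cH$ and $\fA\in\{\obl,\ad\}$,
\[
\rho^\fA=\inf\{\alpha:\gamma^\fA_\alpha>0\}.
\]
In particular, $\cH$ is learnable against $\fA$ if and only if $\gamma^\fA_\alpha>0$ for all $\alpha>0$.
\end{theorem}

A blind learner can always guess the $T$ rewards, but this succeeds with probability only $2^{-T}$. The theorem says that in every learnable problem the success probability can be made independent of $T$. A bounded number of reward-free strategies, combined by a finite-armed bandit algorithm, therefore comes within any $\eps$ of the optimal asymptotic regret.

For adaptive adversaries, the criterion reduces to a finite game without rewards. The learner proposes policies, and a teacher replies with contexts on which they lose more than $\alpha$. We show that $\rho^\ad$ is the least level at which the learner can, with probability bounded away from zero, exhaust the teacher in boundedly many proposals (Theorem~\ref{thm:eq}).

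The two notions of learnability are different: there is a realizable class with $\rho^\obl=0$ and $\rho^\ad\ge1/2$ (Example~\ref{ex:sep}). The gap is controlled by the volume of \citet{hw26} at single contexts. Let $\cF_x=\{f:(x,f)\in\dom(h)\text{ for some }h\in\cH\}$, discard the contexts with $\cF_x=\emptyset$, and define the \emph{local threshold}
\[
\sigma=\inf\Bigl\{\alpha\ge0:\ \inf_{x}\gamma_{\co(\cF_x),\alpha}>0\Bigr\}.
\]
Call $\cH$ \emph{contextwise convex} if, for every $x$, every $\bar f\in\co(\cF_x)$ and every arm $\pi$, some $h\in\cH$ admits a finitely supported random instance $(x,f)\in\dom(h)$ with $\E f=\bar f$ and $\E h(x,f)\ge\bar f(\pi)$. This holds in the realizable model when $\Phi$ is convex. It holds in the agnostic model when, at each context, each arm is recommended by some policy.

\begin{theorem}[Price of adaptivity]\label{thm:price}
Every class satisfies $\rho^\hind\le\rho^\obl+\sigma$. If $\cH$ is contextwise convex, then $\sigma\le\rho^\obl$, so that
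\[
\rho^\obl\le\rho^\ad\le\rho^\hind\le2\rho^\obl .
\]
In that case, for all $n,T\ge1$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:poly}
\frac{R^\hind(T)}{T}\le2\,\frac{R^\obl(n)}{n}+\eps+6n\sqrt{\frac{n+\log(4/\eps)}{T}}.
\end{equation}
There is a contextwise convex class, with a single context, for which $\rho^\ad=2\rho^\obl>0$.
\end{theorem}

When $\sigma=0$, the remaining difficulty is combinatorial.

\begin{definition}[Regret dimension]
Consider a finite rooted tree with all leaves at depth $d$. Each internal node carries a context, and each edge $e$ carries a function $c_e:\Pi\to[-1,1]$. A nonempty set $V\subseteq\cH$ \emph{$\alpha$-shatters} the tree if the following hold.
\begin{enumerate}
\item At each internal node, some probability vector $\lambda$ on the outgoing edges satisfies $\sum_e\lambda_ec_e(\pi)\ge\alpha$ for all $\pi$.
\item For each root-to-leaf path, with contexts $x_t$ and edges $e_t$, there are $h\in V$ and instances $(x_t,f_t)\in\dom(h)$ such that $h(x_t,f_t)-f_t(\pi)\ge c_{e_t}(\pi)$ for all $t$ and $\pi$.
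\end{enumerate}
The \emph{regret dimension} $\Rdim_\alpha(V)$ is the supremum of the depths of such trees.
\end{definition}

\begin{theorem}[Combinatorial characterization]\label{thm:dim}
If $\sigma=0$, then
\[
\rho^\obl=\rho^\ad=\rho^\hind=\inf\{\alpha:\Rdim_\alpha(\cH)<\infty\}.
\]
\end{theorem}

\begin{corollary}\label{cor:convex}
For a contextwise convex class $\cH$, these conditions are equivalent:
\begin{itemize}
\item $\cH$ is learnable against one of the three kinds of adversaries;
\item $\cH$ is learnable against all three;
\item for every $\alpha>0$, both $\inf_x\gamma_{\co(\cF_x),\alpha}>0$ and $\Rdim_\alpha(\cH)<\infty$.
\end{itemize}
\end{corollary}

Section~\ref{sec:ex} gives examples, including the separations. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:eq} treats the counterexample game. Sections~\ref{sec:convex} and~\ref{sec:dim} prove Theorems~\ref{thm:price} and~\ref{thm:dim}. Section~\ref{sec:conc} lists open problems. We write $f(q)=\int f\,dq$ for a distribution $q$ on arms, and logarithms are natural.

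\section{Examples}\label{sec:ex}

\begin{example}[No contexts]\label{ex:free}
Take the agnostic model with one context, reward class $\cF$, and one policy for each arm. It is contextwise convex, so $\sigma\le\rho^\obl$. A blind learner that draws one arm and repeats it shows $\gamma^\obl_\alpha\ge\gamma_{\co(\cF),\alpha}$. Hence $\rho^\obl=\sigma$ and $\rho^\hind\le2\sigma$. The statement that these quantities vanish together is the characterization of \citet{hw26}.
\end{example}

\begin{example}[Regression classes with $K$ arms]
Here $\sigma=0$, whether or not $\Phi$ is convex. Call a complete $K$-ary tree with contexts at its nodes an \emph{$\alpha$-gap tree} if, for every path $\pi_1,\dots,\pi_d$, some $\varphi\in\Phi$ has $\max_\pi\varphi(x_t,\pi)-\varphi(x_t,\pi_t)\ge\alpha$ for all $t$. Such a tree is $(\alpha/K)$-shattered: label the edge $\pi$ by $\alpha\one_{\{\pi\}}$ and take $\lambda$ uniform. Conversely, at each node of an $\alpha$-shattered tree, each arm $\pi$ has an edge with $c_e(\pi)\ge\alpha$, and following these edges yields an $\alpha$-gap tree. So $\Phi$ is learnable if and only if, for each $\alpha>0$, its $\alpha$-gap trees have bounded depth.
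\end{example}

\begin{example}[Both conditions of Corollary~\ref{cor:convex} are needed]
Let $\cX=[0,1]$ and $\Pi=\{0,1\}$, and let $\Phi$ be the convex hull of the functions $\one\{\pi=\one\{x\ge\theta\}\}$. Then $\sigma=0$, but binary search gives $1$-gap trees of every depth. In the other direction, take Example~\ref{ex:free} with $\Pi=\mathbb N$ and $\cF=\{\one\{\pi\ge k\}:k\in\mathbb N\}$. Then $\sigma=1$. Any finitely many of these functions equal $1$ at a common arm, so $\Rdim_\alpha=0$ for all $\alpha>0$.
\end{example}

\begin{example}[The three adversaries are different]\label{ex:sep}
Half of the items in a catalogue are good, and the context lists the items that are out of stock. Formally, $\Pi=\mathbb N$, and a context is a pair $(M,S)$ with $M$ a positive multiple of $4$, $S\subseteq[M]$ and $|S|\le M/4$. For each $M$ and each $U\subseteq[M]$ with $|U|=M/2$, the class $\Phi$ contains
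\[
\varphi_{M,U}\bigl((M',S),\pi\bigr)=\one\{M'=M,\ \pi\in U\setminus S\}.
\]
Let a blind learner draw, for each $M$, a list of $k$ independent uniform arms from $[M]$, and play the first one outside $S$, if there is one. With probability $2^{-k}$, the list for the true $M$ lies in $U$. Given this event, each round of an oblivious sequence has expected regret at most $2^{-k}$. By Markov's inequality, $\gamma^\obl_{2^{1-k}}\ge2^{-k-1}$, so $\rho^\obl=0$.

An adaptive adversary takes $M\ge4T$, draws $U$ uniformly, adds no noise, and lets $S_t$ be the set of arms in $[M]$ played before round $t$. Only a new arm can earn a reward, and it does so with conditional probability at most $(M/2)/(M-T)$. Letting $M\to\infty$ gives $\rho^\ad\ge1/2$.

A variant separates the other two adversaries. Let the context be $M$. For $V\subseteq[M]$ with $|V|\ge M/4$, take the hypothesis with value $1$ and domain $\{(M,\one_W):V\subseteq W\subseteq[M]\}$. Repeating one uniform arm gives $\gamma^\ad_0\ge1/4$, so $\rho^\ad=0$. A hindsight adversary plays $f_t=\one_{U\setminus S_t}$, which is consistent with $V=U\setminus S_T$. The preceding calculation gives $\rho^\hind\ge1/2$.
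\end{example}

\begin{example}[The factor two is attained]\label{ex:two}
For $\ell\ge1$, split $[0,1)$ into $2^\ell$ equal cells, and let $\mathcal U_\ell$ consist of the unions of exactly half of them. Let $\Pi$ be the disjoint union of $[0,1)$, all the sets $\mathcal U_\ell$, and one arm $\bot$. For $U\in\mathcal U_\ell$ and a union $S$ of at most $\ell$ cells of level $\ell$, define
\[
f_{U,S}(U')=\one\{U'=U\},\qquad f_{U,S}(u)=\tfrac23\one\{u\in U\setminus S\}\ \text{ for }u\in[0,1),\qquad f_{U,S}(\bot)=\tfrac13 .
\]
Use these functions as $\cF$ in Example~\ref{ex:free}.

Fix $\eps\in(0,1]$, and choose $\ell_0$ with $2\ell2^{-\ell}\le\eps$ for all $\ell\ge\ell_0$. Let $p$ be the equal mixture of Lebesgue measure and the uniform distribution on $\{\bot\}\cup\bigcup_{\ell<\ell_0}\mathcal U_\ell$. Take $\bar f\in\co(\cF)$. If $\sup\bar f\le2/3$, then $\bot$ is $\frac13$-optimal. Otherwise the supremum is $\lambda=\bar f(U)$ for some $U\in\mathcal U_\ell$. If $\ell<\ell_0$, this arm is an atom of $p$. If $\ell\ge\ell_0$, the average of $\bar f$ over the set $U$ is at least $\frac23\lambda(1-\eps)\ge\lambda-\frac13-\eps$. By Lemma~\ref{lem:markov}, an $\eps/2$ fraction of that set is then $(\frac13+2\eps)$-optimal. Thus $\rho^\obl=\sigma\le1/3$.

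An adaptive adversary takes $\ell\ge T$ and draws the comparator $U$ uniformly from $\mathcal U_\ell$. It plays $f_{U,S_t}$ without noise, where $S_t$ is the union of the cells visited so far. Consider the modified run in which the arm $U$ also returns $0$. There the learner learns only the membership of at most $T$ cells. So, as $\ell\to\infty$, it plays $U$ with probability $o(1)$, and each new cell lies in $U$ with conditional probability $1/2+o(1)$. The true run agrees with this one until $U$ is played. The learner therefore earns at most $(1/3+o(1))T$ in expectation, while the comparator earns $T$. Hence $\rho^\ad\ge2/3$. Together with $\rho^\ad\le2\rho^\obl$, this gives $\rho^\obl=1/3$ and $\rho^\ad=2/3$.
\end{example}

\section{Learnability against oblivious and adaptive adversaries}\label{sec:main}

Throughout this section, $\fA\in\{\obl,\ad\}$. For sufficiency, we run independent copies of a blind learner and select among them with a bandit algorithm. An adaptive adversary can correlate the copies, so we need a parallel repetition argument. Ours is a variant of those for interactive protocols \citep{cp15}.

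For necessity, we run a short-horizon learner on a random subsample of the rounds and guess only the rewards of that subsample. Guessing rewards comes from \citet{hw25,hw26}. Updating on a random subsample was used by \citet{alon21} to build fractional covers of Littlestone classes.

\begin{algorithm}[htbp]
\caption{Learning from copies of a blind learner}\label{alg:copies}
\KwIn{Horizon $T$, blind learner $B$, integer $m\ge2$}
Start $m$ independent copies of $B$. Each sees the contexts and its own earlier proposals\;
In round $t$, collect their proposals $\pi^1_t,\dots,\pi^m_t$\;
Choose $I_t$ by Exp4-IX with $m$ actions and $m$ constant experts, and play $\pi_t^{I_t}$\;
\end{algorithm}

\begin{theorem}[Sufficiency]\label{thm:suff}
Suppose that a blind learner $B$ has $\P(\Reg_T\le\alpha T)\ge\gamma>0$ against every adversary in $\fA$. Then Algorithm~\ref{alg:copies} gives
\[
R^\fA(T)\le\alpha T+2T(1-\gamma)^m+4\sqrt{mT\log m}.
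\]
\end{theorem}

\begin{proof}
Let $W$ be the event that the proposals of every copy have regret above $\alpha T$. Since $\gamma>0$ forces $\alpha\ge-1$, the best copy has expected regret at most $\alpha T+2T\,\P(W)$. By Lemma~\ref{lem:exp4}, it remains to show that $\P(W)\le(1-\gamma)^m$. For an oblivious adversary, this follows from the independence of the copies.

For an adaptive adversary, fix the seeds of the adversary, of the noise and of Exp4-IX. Then $h$ is fixed, and $z_t$ is a function of the proposals made before round $t$. Assume $\P(W)>0$. List the $mT$ proposals by round and, within a round, by copy. Let $M_s$ be the conditional probability of $W$ given the first $s$ proposals. Put $L_s=M_s/M_{s-1}$, or $L_s=1$ if $M_{s-1}=0$. Let $\Lambda_i$ be the product of the $L_s$ over the proposals of copy $i$. Each $L_s$ has conditional mean one, and $\prod_i\Lambda_i=1/\P(W)$ almost surely on $W$.

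Define the probability measure $\P_i$ by $d\P_i=\prod_{j\ne i}\Lambda_j\,d\P$. Under $\P_i$, copy $i$ still draws from the kernels of $B$. Every other proposal is drawn from its original conditional law reweighted by $L_s$, and this law depends only on earlier entries of the list. An adversary who faces copy $i$ alone can draw these other proposals itself and compute each $z_t$ from them. So $\P_i$ describes $B$ playing against an adaptive adversary, and $\P_i(W)\le1-\gamma$. By the inequality of arithmetic and geometric means,
\[
1-\gamma\ \ge\ \frac1m\sum_{i=1}^m\P_i(W)
=\E\Bigl[\one_W\,\frac1m\sum_{i=1}^m\prod_{j\ne i}\Lambda_j\Bigr]
\ \ge\ \E\Bigl[\one_W\Bigl(\prod_{j=1}^m\Lambda_j\Bigr)^{\frac{m-1}{m}}\Bigr]
=\P(W)^{1/m}.\qedhere
\]
\end{proof}

\begin{theorem}[Necessity]\label{thm:nec}
If $R^\fA(n)<\beta n$, then $\gamma^\fA_{\beta+\eps}\ge\eps2^{-n-1}$ for every $\eps\in(0,1]$.
\end{theorem}

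\begin{proof}
Let $A$ be an $n$-round learner with expected regret at most $\beta n$. Write $A(\cdot\mid H,x)$ for the law of its arm after history $H$ at context $x$. Fix any horizon $T$. Divide each of the $T$ rounds into $n$ \emph{slots}, each carrying the instance of its round. Group the $nT$ slots into $n$ consecutive \emph{blocks} of $T$ slots.

The blind learner $B$ keeps a simulated history $H$, initially empty, and processes the slots in order.
\begin{itemize}
\item In slot $s$, with instance $z_s=(x_s,f_s)$, it draws $\tilde\pi_s\sim A(\cdot\mid H,x_s)$.
\item At the end of block $j$, it draws a uniform slot $\tau_j$ of that block and a fair bit $b_j$, and appends $(x_{\tau_j},\tilde\pi_{\tau_j},b_j)$ to $H$.
\item After the $n$ slots of a round, it plays one of their $n$ arms, chosen uniformly.
\end{itemize}

Fix an adversary in $\fA$. Consider the \emph{informed run}, in which $b_j$ is instead drawn from $\mathrm{Bernoulli}(f_{\tau_j}(\tilde\pi_{\tau_j}))$. We claim that the selected slots then have the law of $A$ playing against an adversary in $\fA$ with Bernoulli noise. That adversary keeps the same $h$ and draws $\tau_1,\dots,\tau_n$ in advance. In the oblivious case, it simply presents $z_{\tau_1},\dots,z_{\tau_n}$. In the adaptive case, it simulates the original adversary, the unselected slots and the arms played by $B$. It can do so because it knows $H$ and the kernels of $A$. On reaching slot $\tau_j$, it presents $z_{\tau_j}$ to $A$. It uses the resulting arm as $\tilde\pi_{\tau_j}$, and keeps the reward to serve as $b_j$ at the end of the block. This proves the claim.

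Put $\Delta_s=h(z_s)-f_s(\tilde\pi_s)$. The slot $\tau_j$ is independent of the values $\Delta_s$ in block $j$. Therefore, in the informed run,
\[
\E[\Reg_T]=\frac1n\,\E\sum_{s=1}^{nT}\Delta_s=\frac Tn\,\E\sum_{j=1}^n\Delta_{\tau_j}\le\beta T.
\]
By Lemma~\ref{lem:markov}, the informed run has $\Reg_T\le(\beta+\eps)T$ with probability at least $\eps/2$. By Lemma~\ref{lem:guess}, the actual run does so with probability at least $\eps2^{-n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma^\fA_\alpha>0$, apply Theorem~\ref{thm:suff} with $\gamma=\gamma^\fA_\alpha/2$. Letting $T\to\infty$ and then $m\to\infty$ gives $\rho^\fA\le\alpha$. If $\alpha>\rho^\fA$, there are $n$ and $\beta<\alpha$ with $R^\fA(n)<\beta n$, and Theorem~\ref{thm:nec} gives $\gamma^\fA_\alpha>0$.
\end{proof}

\section{Learnability from unlabeled counterexamples}\label{sec:eq}

We next describe $\rho^\ad$ through equivalence queries \citep{angluin88}. For classification, queries answered by unlabeled counterexamples are studied by \citet{braverman26}.

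A \emph{randomized policy} $q$ assigns a distribution $q(x)$ on arms to each context. For $z=(x,f)\in\dom(h)$, put $\Delta_h(z,q)=h(z)-f(q(x))$. Call $z$ an \emph{$\alpha$-counterexample} to $q$ if $\Delta_h(z,q)>\alpha$.

In the \emph{counterexample game}, a teacher first fixes $h\in\cH$. In each of at most $d$ stages, the learner announces a randomized policy, which it may choose at random. The teacher either concedes or selects an $\alpha$-counterexample, and the learner sees only its context.\footnote{An announcement is a point of a standard Borel space. Together with the earlier announcements and contexts, it determines the policy measurably. Teachers follow the same conventions as adaptive adversaries.} Let $\kappa_\alpha(d)$ be the supremum over learners of the infimum over teachers of the probability of a concession.

\begin{theorem}\label{thm:eq}
Every class satisfies $\rho^\ad=\inf\{\alpha:\kappa_\alpha(d)>0\text{ for some }d\}$.
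\end{theorem}

\begin{proof}
Suppose that a learner $L$ forces a concession within $d$ stages with probability at least $\delta>0$. Then $\alpha\ge-1$, since otherwise every instance is a counterexample. Fix $\eps>0$, and let $k=\lceil4d/(\delta\eps)\rceil$. Split a horizon $T$ divisible by $k$ into $k$ equal blocks. A blind learner follows the current policy of $L$ throughout each block. At the end of block $j$, it draws a uniform round of that block and a fair bit $b_j$. If $b_j=1$, it passes the context of that round to $L$ as a counterexample. After passing $d$ contexts, it stops updating.

Fix an adaptive adversary. In the informed run, let $b_j$ indicate whether the drawn instance really is an $\alpha$-counterexample to the current policy. This run defines a teacher. Given a policy, the teacher simulates blocks until some $b_j$ equals $1$, and it concedes if the blocks run out first. So the event $C$ that fewer than $d$ counterexamples are passed has probability at least $\delta$.

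Let $e_j$ be the fraction of rounds in block $j$ that are counterexamples to the current policy. Let $I_j$ indicate that fewer than $d$ were passed before block $j$. Then
\[
\E\sum_jI_je_j=\E\sum_jI_jb_j\le d,
\]
so $\sum_jI_je_j\le\eps k$ except with probability $\delta/4$. Write $q_t$ for the policy used in round $t$. By the Azuma--Hoeffding inequality, $\Reg_T\le\sum_t\Delta_h(z_t,q_t)+\eps T$ except with probability $e^{-2\eps^2T}$, which is at most $\delta/4$ for large $T$. On $C$, every $I_j$ equals $1$. Hence the informed run has $\Reg_T\le(\alpha+3\eps)T$ with probability at least $\delta/2$. By Lemma~\ref{lem:guess}, the blind learner achieves this with probability at least $\delta2^{-k-1}$, which does not depend on $T$. Theorem~\ref{thm:suff} now gives $\rho^\ad\le\alpha+3\eps$.

Conversely, let $A$ have expected regret at most $\beta d$ over $d$ rounds, and let $\alpha=\beta+\eps$ with $\eps\in(0,1]$. The learner keeps a simulated history $H$ and announces it, thereby proposing $q_t=A(\cdot\mid H,\cdot)$. On receiving $x_t$, it draws $\pi_t\sim q_t(x_t)$ and a fair bit $b_t$, and appends $(x_t,\pi_t,b_t)$ to $H$. In the informed run, $b_t\sim\mathrm{Bernoulli}(f_t(\pi_t))$. Any teacher is then an adaptive adversary for $A$, once we let it repeat a fixed instance of $\dom(h)$ after conceding. Thus $Y=\frac1d\sum_t\Delta_h(z_t,q_t)$ has mean at most $\beta$. If the teacher never concedes, then $Y>\alpha$. Lemmas~\ref{lem:markov} and~\ref{lem:guess} give $\kappa_\alpha(d)\ge\eps2^{-d-1}$.
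\end{proof}

\section{Learnability for convex classes}\label{sec:convex}

We now convert a guarantee against oblivious adversaries into one against hindsight adversaries. Algorithm~\ref{alg:copies} is unsuitable, because the adversary can identify the sampled copies and defeat them. We therefore keep weights on \emph{all} seeds of the blind learner. A learner for the current context then supplies the exploration needed to update these weights.

Define the local minimax regret by
\[
R^\loc(n)=\sup_x\ \inf_A\ \sup_{f\in\co(\cF_x)}\ \E\sum_{t=1}^n\bigl(\sup f-f(\pi_t)\bigr),
\]
where $A$ faces the fixed function $f$ with Bernoulli rewards. Given an $n$-round learner $A$, let $P_f$ be the law of a uniformly chosen one of its $n$ arms under $f$. Let $P$ be the same law under fair random rewards. Lemma~\ref{lem:guess} gives $P_f\le2^nP$.

\begin{lemma}\label{lem:local}
We have $\sigma=\inf_nR^\loc(n)/n$. If $\cH$ is contextwise convex, then $R^\loc(n)\le R^\obl(n)$.
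\end{lemma}

\begin{proof}
Suppose $R^\loc(n)<\beta n$. For each $x$, take a learner with regret at most $\beta n$ on $\co(\cF_x)$. By Lemma~\ref{lem:markov} and $P_f\le2^nP$, its law $P$ witnesses $\gamma_{\co(\cF_x),\beta+\eps}\ge\eps2^{-n-1}$. So $\sigma\le\beta$. Conversely, suppose $\gamma_{\co(\cF_x),\alpha}>\gamma>0$ for all $x$. Apply Theorem~\ref{thm:suff} to the context-free realizable class $\co(\cF_x)$, with the blind learner that repeats one arm drawn from a witnessing distribution. The resulting bound does not depend on $x$, so $\inf_nR^\loc(n)/n\le\alpha$.

For the second claim, fix $x$, $\bar f\in\co(\cF_x)$ and $\pi$. Let an oblivious adversary draw i.i.d.\ instances as in the definition of contextwise convexity, with Bernoulli noise. The learner then faces the fixed function $\bar f$, and $\E[\Reg_n]\ge\E\sum_t(\bar f(\pi)-\bar f(\pi_t))$. Take the supremum over $\pi$.
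\end{proof}

The next lemma is a linear form of exploration by optimization \citep{lg21,foster22}, derived directly from a learner. The variable $\omega\in[0,1]$ will be the seed of a blind learner, and $a(\omega)$ its proposed arm.

\begin{lemma}\label{lem:explore}
Let $\mathcal G$ be a convex class of reward functions, and let $A$ have expected regret at most $\beta n$ over $n$ rounds on every $f\in\mathcal G$, with Bernoulli rewards. Let $a:[0,1]\to\Pi$ be measurable, and let $w$ be a probability density on $[0,1]$. Then there are a distribution $Q$ on $\Pi$ and measurable functions $g_0,g_1:[0,1]\times\Pi\to[-2n,2n]$ such that:
\begin{enumerate}
\item $\int g_b(\omega,\pi)\,w(\omega)\,d\omega=0$ for all $b$ and $\pi$;
\item for every $f\in\mathcal G$ and almost every $\omega$,
\[
f(a(\omega))-f(Q)\le\beta+\int\bigl(f\,g_1(\omega,\cdot)+(1-f)\,g_0(\omega,\cdot)\bigr)\,dQ .
\]
\end{enumerate}
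\end{lemma}

\begin{proof}
For $f,\bar f\in\mathcal G$, couple the runs of $A$ under $f$ and $\bar f$ so that they agree until their rewards first differ. They ever differ with probability at most $n\int|f-\bar f|\,dP_{\bar f}$. Since $\sup f-f(P_f)\le\beta$, we obtain
\begin{equation}\label{eq:couple}
\sup f-f(P_{\bar f})\le\beta+n\int|f-\bar f|\,dP_{\bar f}.
\end{equation}

Let $\mathcal K$ be the set of triples $(p,G_0,G_1)\in L^2(P)\times L^2(d\omega\otimes P)^2$ that satisfy, almost everywhere,
\[
0\le p\le2^n,\qquad\int p\,dP=1,\qquad|G_b|\le2np,\qquad\int G_b(\omega,\cdot)\,w(\omega)\,d\omega=0 .
\]
This set is convex, bounded and norm closed, so it is weakly compact. Take $f_1,\dots,f_k\in\mathcal G$ and bounded measurable $v_1,\dots,v_k\ge0$ such that $v=\sum_iv_i$ is a probability density on $[0,1]$. Define
\[
\Gamma(p,G_0,G_1)=\sum_i\int v_i(\omega)\Bigl[f_i(a(\omega))-\int\bigl(f_ip+f_iG_1(\omega,\cdot)+(1-f_i)G_0(\omega,\cdot)\bigr)dP\Bigr]d\omega .
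\]
As $k$, the $f_i$ and the $v_i$ vary, these functions form a convex family of weakly continuous affine functions on $\mathcal K$.

We show that each of them takes a value at most $\beta$. Put $f_\omega=\sum_iv_i(\omega)f_i/v(\omega)$, or $f_\omega=f_1$ where $v(\omega)=0$, and put $\bar f=\int v(\omega)f_\omega\,d\omega$. These are convex combinations of $f_1,\dots,f_k$, so they lie in $\mathcal G$. Let $s_\omega=\operatorname{sign}(f_\omega-\bar f)$ and $\bar s=\int w(\omega)s_\omega\,d\omega$, and choose
\[
p=\frac{dP_{\bar f}}{dP},\qquad G_b(\omega,\cdot)=n\,p\,(s_\omega-\bar s)(b-\bar f).
\]
This triple belongs to $\mathcal K$, and $f_\omega G_1+(1-f_\omega)G_0=np(s_\omega-\bar s)(f_\omega-\bar f)$. The term containing $\bar s$ integrates to zero against $v$. Hence, by \eqref{eq:couple},
\[
\Gamma(p,G_0,G_1)=\int v(\omega)\Bigl[f_\omega(a(\omega))-f_\omega(P_{\bar f})-n\int|f_\omega-\bar f|\,dP_{\bar f}\Bigr]d\omega\le\beta .
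\]

By Lemma~\ref{lem:minimax}, one triple in $\mathcal K$ makes every $\Gamma$ at most $\beta$. Set $dQ=p\,dP$ and $g_b=G_b/p$, with $g_b=0$ where $p=0$. After a change on null sets, the bound $|g_b|\le2n$ and the first property hold everywhere. The second property follows by taking $k=1$ and letting $v_1$ range over normalized indicators of sets of positive measure.
\end{proof}

Fix a sequence $w^{(1)},w^{(2)},\dots$ of probability densities that is $L^1$-dense among all densities on $[0,1]$. Algorithm~\ref{alg:seeds} invokes Lemma~\ref{lem:explore} only for these densities. Against a given adversary it thus uses countably many solutions, and no measurable selection is needed.

\begin{algorithm}[htbp]
\caption{Exponential weights over the seeds of a blind learner}\label{alg:seeds}
\KwIn{Horizon $T$, blind learner $B$, an $n$-round learner for each $\co(\cF_x)$, rate $\eta$}
\For{$t=1,\dots,T$}{
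Observe $x_t$, and let $a_t(\omega)$ be the arm of $B$ with seed $\omega$ on the contexts $x_1,\dots,x_t$\;
Let $w_t\propto\exp(\eta\sum_{s<t}\hat g_s)$, and take the first $j$ with $\|w^{(j)}-w_t\|_1\le1/(8T)$\;
Obtain $(Q_t,g_{t,0},g_{t,1})$ from Lemma~\ref{lem:explore} for $\co(\cF_{x_t})$, $a_t$ and $w^{(j)}$\;
Play $\pi_t\sim Q_t$, draw $b_t\sim\mathrm{Bernoulli}(r_t)$, and set $\hat g_t=g_{t,b_t}(\cdot,\pi_t)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:hind}
For every class $\cH$, all $n,T\ge1$ and every $\alpha$ with $\gamma^\obl_\alpha>0$,
\[
R^\hind(T)\le\Bigl(\alpha+\frac{R^\loc(n)}{n}\Bigr)T+6n\sqrt{T\log(2/\gamma^\obl_\alpha)} .
\]
\end{theorem}

\begin{proof}
Fix $\beta>R^\loc(n)/n$, and put $\gamma=\gamma^\obl_\alpha/2$ and $L=\log(1/\gamma)\ge\log2$. Let $B$ have $\P(\Reg_T\le\alpha T)\ge\gamma$ against every oblivious adversary. Run Algorithm~\ref{alg:seeds} with local learners of regret at most $\beta n$. Define
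\[
\bar g_t(\omega)=\int\bigl(f_t\,g_{t,1}(\omega,\cdot)+(1-f_t)\,g_{t,0}(\omega,\cdot)\bigr)dQ_t,
\qquad
D=\sup_h\sum_t\bigl(h(z_t)-f_t(Q_t)\bigr)-(\alpha+\beta)T,
\]
where the supremum is over consistent $h$. Then $\bar g_t(\omega)$ is the conditional mean of $\hat g_t(\omega)$, and $\E[\Reg_T]=(\alpha+\beta)T+\E D$.

Fix an outcome of the game and a consistent $h$. An oblivious adversary could have chosen this $h$ and this sequence. So the seeds with $\sum_t(h(z_t)-f_t(a_t(\omega)))\le\alpha T$ have measure at least $\gamma$. By Lemma~\ref{lem:explore}, almost all of them satisfy
\[
\sum_t\bar g_t(\omega)\ge\sum_t\bigl(h(z_t)-f_t(Q_t)\bigr)-(\alpha+\beta)T .
\]
Taking the supremum over $h$ and applying the Cauchy--Schwarz inequality gives
\[
\gamma e^{\eta D/2}\le\int e^{\frac\eta2\sum_t\bar g_t}\,d\omega\le\sqrt{Z_1Z_2},
\quad\text{where}\quad
Z_1=\int e^{\eta\sum_t\hat g_t}\,d\omega,\quad Z_2=\int e^{\eta\sum_t(\bar g_t-\hat g_t)}\,d\omega .
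\]

The first property in Lemma~\ref{lem:explore} gives $|\int w_t\hat g_t\,d\omega|\le n/(4T)$. Since $|\hat g_t|\le2n$, Hoeffding's lemma yields
\[
\log Z_1=\sum_t\log\int w_te^{\eta\hat g_t}\,d\omega\le\frac{\eta n}{4}+2n^2\eta^2T .
\]
The same lemma, applied conditionally in each round for fixed $\omega$, gives $\E Z_2\le e^{2n^2\eta^2T}$. By Jensen's inequality,
\[
\E D\le\frac{2L}{\eta}+4n^2\eta T+\frac n4 .
\]
For $\eta=\sqrt{L/(2T)}/n$, the right side is $4\sqrt2\,n\sqrt{LT}+n/4\le6n\sqrt{LT}$. Finally, let $\beta$ decrease to $R^\loc(n)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Divide the bound of Theorem~\ref{thm:hind} by $T$ and let $T\to\infty$. Theorem~\ref{thm:main} and Lemma~\ref{lem:local} then give $\rho^\hind\le\rho^\obl+\sigma$. For a contextwise convex class, Lemma~\ref{lem:local} also gives $\sigma\le\rho^\obl$. To obtain \eqref{eq:poly}, take $\beta>R^\obl(n)/n$ and $\alpha=\beta+\eps$. Theorem~\ref{thm:nec} gives $\log(2/\gamma^\obl_\alpha)\le n+\log(4/\eps)$. Apply Theorem~\ref{thm:hind}, use $R^\loc(n)\le R^\obl(n)$, and let $\beta$ decrease to $R^\obl(n)/n$. Example~\ref{ex:two} attains the factor two.
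\end{proof}

\paragraph{Quantitative bound.}
For $\alpha\in(0,1]$, let $n^\fA(\alpha)$ be the least $n$ with $R^\fA(n)<\alpha n$, and define $n^\loc(\alpha)$ likewise. For a contextwise convex class, Lemma~\ref{lem:local} and Theorems~\ref{thm:nec} and~\ref{thm:hind} give
\[
\max\Bigl\{n^\loc(\alpha),\ \log\frac{\alpha}{2\gamma^\obl_{2\alpha}}\Bigr\}
\le n^\obl(\alpha)\le n^\hind(\alpha)
\le1+\frac{324}{\alpha^2}\,n^\loc(\alpha/3)^2\log\frac{2}{\gamma^\obl_{\alpha/3}} .
\]
So these two quantities determine the sample complexity up to a polynomial and a constant change of scale. The sizes of $\cX$, $\Pi$ and $\cH$ do not appear.

\section{Learnability and the regret dimension}\label{sec:dim}

A shattered tree makes the contextual maximin volume exponentially small in its depth. For the converse, the distribution covers of \citet{hw26} reduce each context to finitely many meta-arms. We then adapt the standard optimal algorithm of \citet{littlestone88} and the experts of \citet{bps09}. Tree dimensions designed for randomized predictions appear in \citet{rst24}, under full information.

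\begin{lemma}\label{lem:dimlower}
For every class $\cH$ and every $\eps>0$, if a tree of depth $d\ge1$ is $\alpha$-shattered, then $\gamma^\obl_{\alpha-\eps}\le e^{-\eps^2d/2}$.
\end{lemma}

\begin{proof}
The adversary draws a path using the vectors $\lambda$, and plays the hypothesis and the instances attached to that path. Fix the seed of a blind learner. Its arm $\pi_t$ is determined by $e_1,\dots,e_{t-1}$, so $c_{e_t}(\pi_t)\in[-1,1]$ has conditional mean at least $\alpha$. Also, $\Reg_d\ge\sum_tc_{e_t}(\pi_t)$. By the Azuma--Hoeffding inequality, $\P(\Reg_d\le(\alpha-\eps)d)\le e^{-\eps^2d/2}$. Now average over the seed.
\end{proof}

\begin{lemma}\label{lem:dimupper}
Let $1/\eps$ be a positive integer. Suppose that each context $x$ has distributions $q_{x,1},\dots,q_{x,N}$ with $\max_if(q_{x,i})\ge\sup f-\eps$ for all $f\in\co(\cF_x)$. If $d=\Rdim_\alpha(\cH)<\infty$, then
\[
R^\hind(T)\le(\alpha+2\eps)T+2d+4N\sqrt{dT\log(6T/\eps)} .
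\]
\end{lemma}

\begin{proof}
We have $\alpha>-1$, since otherwise paths with all labels equal to $-1$ are shattered at every depth. Fix a context $x$. For $w\in\Delta([N])$, write $f(w)=\sum_iw_if(q_{x,i})$. By Lemma~\ref{lem:minimax}, each arm $\pi$ has a vector $w_\pi$ with $f(w_\pi)\ge f(\pi)-\eps$ for all $f\in\cF_x$.

For $z=(x,f)\in\dom(h)$, the \emph{type} of $(h,z)$ is the vector $y$ obtained by rounding each $h(z)-f(q_{x,i})$ down to a multiple of $\eps$. There are at most $J=(3/\eps)^N$ types. If $(h,z)$ has type $y$, then for all $\pi$,
\begin{equation}\label{eq:type}
h(z)-f(\pi)\ \ge\ c_y(\pi):=\max\{\langle y,w_\pi\rangle-\eps,\,-1\}.
\end{equation}
For nonempty $V\subseteq\cH$, let $V_{x,y}$ be the set of $h\in V$ that have an instance of type $y$ at $x$. Let $Y$ be the set of types for which $V_{x,y}$ is nonempty and $\Rdim_\alpha(V_{x,y})=\Rdim_\alpha(V)$.

We claim that some $w=w(V,x)$ satisfies $\langle y,w\rangle\le\alpha+\eps$ for all $y\in Y$. If not, Lemma~\ref{lem:minimax} gives a probability vector $\lambda$ on $Y$ with $\sum_y\lambda_y\langle y,w\rangle>\alpha+\eps$ for all $w$. Then $\sum_y\lambda_yc_y\ge\alpha$ everywhere. Place $x$ at a root, with one edge labeled $c_y$ for each $y\in Y$. Below that edge, attach a tree of depth $\Rdim_\alpha(V)$ shattered by $V_{x,y}$. By \eqref{eq:type}, $V$ shatters the resulting deeper tree, a contradiction.

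An expert is specified by at most $d$ pairs $(t,y)$ with distinct rounds $t$. It starts with $V=\cH$ and recommends $w(V,x_t)$ in round $t$, or an arbitrary vector if $V$ is empty. After a listed round $t$, it replaces $V$ by $V_{x_t,y}$. There are at most $(1+TJ)^d$ experts.

Fix any sequence of instances and a consistent $h$. Consider the rule that updates, with the true type of $(h,z_t)$, exactly when $h(z_t)-f_t(w(V,x_t))>\alpha+2\eps$. It always keeps $h\in V$. At an update, the type satisfies $\langle y,w(V,x_t)\rangle>\alpha+\eps$, so $y\notin Y$ and the dimension of $V$ drops. Thus the rule updates at most $d$ times and is one of the experts. Its regret is at most $(\alpha+2\eps)T+2d$.

Now run Exp4-IX with these experts, where action $i$ plays an arm drawn from $q_{x_t,i}$. Lemma~\ref{lem:exp4} and the bound $\log(1+TJ)\le N\log(6T/\eps)$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim} and Corollary~\ref{cor:convex}]
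Let $\rho^*=\inf\{\alpha:\Rdim_\alpha(\cH)<\infty\}$. Lemma~\ref{lem:dimlower} and Theorem~\ref{thm:main} give $\rho^*\le\rho^\obl$. Suppose $\sigma=0$. For every $\eps$, Lemma~\ref{lem:cover} provides the distributions required in Lemma~\ref{lem:dimupper}, with $N$ independent of $x$. Hence $\rho^\hind\le\rho^*$, and the theorem follows.

If a contextwise convex class is learnable against one of the three adversaries, then $0\le\sigma\le\rho^\obl\le0$. So $\sigma=0$ and $\rho^*\le0$, which is the third condition of the corollary. By the theorem, that condition implies $\rho^\hind\le0$.
\end{proof}

\paragraph{Quantitative bound.}
With $K$ arms, take $N=K$ and $\eps=1/T$ in Lemma~\ref{lem:dimupper}. Together with Theorem~\ref{thm:nec} and Lemma~\ref{lem:dimlower}, this gives, for every class and $\alpha\in(0,1]$,
\[
\frac{\alpha^2}{2}\Rdim_{3\alpha}(\cH)-\log\frac2\alpha\ \le\ n^\obl(\alpha)\ \le\ n^\hind(\alpha)\ \le\ \tilde O\!\left(\frac{K^2\bigl(1+\Rdim_{\alpha/2}(\cH)\bigr)}{\alpha^2}\right).
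\]
In particular, a $K$-armed problem admits regret $O(T^{1-c})$ for some $c>0$ if and only if $\Rdim_\alpha(\cH)$ is bounded by a polynomial in $1/\alpha$.

\section{Conclusion and Open Problems}\label{sec:conc}

The contextual maximin volume gives the asymptotic regret of every noisy contextual bandit problem, against oblivious and against adaptive adversaries. The two values differ by at most the local threshold $\sigma$. For convex problems they are within an optimal factor of two, and learnability splits into a condition at single contexts and a condition on trees. Two questions remain open.
\begin{itemize}
\item When $\sigma>0$, we have only the bounds $\rho^\ad\le\rho^\hind\le\rho^\obl+\sigma$, and Example~\ref{ex:sep} shows that the first can be strict. Is there an exact formula for $\rho^\hind$?
\item For contextwise convex classes with infinitely many arms, is the sample complexity polynomial in $n^\loc$, $\Rdim$ and $1/\alpha$? Our polynomial bound uses $\log(1/\gamma^\obl)$ in place of $\Rdim$.
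\end{itemize}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:markov}
If $Y\in[-1,1]$, $\E Y\le\beta$ and $\eps\in(0,1]$, then $\P(Y\le\beta+\eps)\ge\eps/2$.
\end{lemma}

\begin{proof}
This is trivial if $\beta+\eps\ge1$. Otherwise, Markov's inequality for $Y+1$ gives the lower bound $\eps/(1+\beta+\eps)\ge\eps/2$.
\end{proof}

\begin{lemma}[Guessing bits]\label{lem:guess}
Suppose that two sequential experiments differ only in the conditional laws of at most $n$ bits, and that these bits are fair in the first experiment. Then $\P_1(E)\ge2^{-n}\P_2(E)$ for every event $E$.
\end{lemma}

\begin{proof}
The density $d\P_2/d\P_1$ is a product of at most $n$ factors, each at most $2$.
\end{proof}

\begin{lemma}[Minimax theorem; \citealp{fan53}]\label{lem:minimax}
Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal L$ be a convex family of continuous affine functions on $\mathcal K$. If $\min_{\mathcal K}\Gamma\le\beta$ for each $\Gamma\in\mathcal L$, then some $u\in\mathcal K$ has $\Gamma(u)\le\beta$ for all $\Gamma\in\mathcal L$.
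\end{lemma}

\begin{lemma}[Distribution covers; \citealp{hw26}, Section 5]\label{lem:cover}
Suppose $\gamma_{\co(\cF),\alpha}>0$ for all $\alpha>0$. Let $\eps\in(0,1]$ and $0<\gamma\le\gamma_{\co(\cF),\eps^2/32}$. Then there are $N\le\exp\bigl(16\log(2/\gamma)/(\eps\gamma)\bigr)$ distributions $q_i$ such that $\max_if(q_i)\ge\sup f-\eps$ for all $f\in\co(\cF)$.
\end{lemma}

This is their quantitative bound for an $(\eps/2,\eps/2)$-distribution cover.

\section{Exp4-IX Algorithm}

We recall the algorithm of \citet{neu15} and prove the form of its guarantee that we use. There are $N$ actions and $m$ experts. In round $t$, expert $e$ recommends $\xi^e_t\in\Delta([N])$, and the actions have mean rewards $\mu_t\in[0,1]^N$. Both may depend on the past. With $w_t(e)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(e))$ and $\xi_t=\sum_ew_t(e)\xi^e_t$, the algorithm draws $I_t\sim\xi_t$. It observes $r_t\in[0,1]$ with conditional mean $\mu_t(I_t)$, and sets
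\[
\hat\ell_t(e)=\frac{\xi^e_t(I_t)\,(1-r_t)}{\xi_t(I_t)+\eta}.
\]

\begin{lemma}\label{lem:exp4}
With $\eta=\sqrt{\log m/(NT)}$,
\[
\E\Bigl[\max_e\sum_{t=1}^T\langle\xi^e_t,\mu_t\rangle-\sum_{t=1}^T\mu_t(I_t)\Bigr]\le4\sqrt{NT\log m}.
\]
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. Put $\ell_t(e)=1-\langle\xi^e_t,\mu_t\rangle$, and write $\E_t$ for the expectation over $(I_t,r_t)$. For nonnegative losses, exponential weights satisfies
\[
\sum_t\langle w_t,\hat\ell_t\rangle\le\min_e\sum_t\hat\ell_t(e)+\frac{\log m}{\eta}+\frac\eta2\sum_t\langle w_t,\hat\ell_t^{\,2}\rangle .
\]
Summing over the values of $I_t$ gives $\E_t\langle w_t,\hat\ell_t\rangle\ge\langle w_t,\ell_t\rangle-\eta N$ and $\E_t\langle w_t,\hat\ell_t^{\,2}\rangle\le N$. With $y=\eta\,\xi^e_t(I_t)(1-r_t)/\xi_t(I_t)$, we have $\eta\hat\ell_t(e)\le y/(1+y)\le\log(1+y)$. Hence $\E_te^{\eta\hat\ell_t(e)}\le1+\eta\ell_t(e)\le e^{\eta\ell_t(e)}$. Iterating, summing over the experts and using Jensen's inequality gives
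\[
\E\max_e\sum_t\bigl(\hat\ell_t(e)-\ell_t(e)\bigr)\le\frac{\log m}{\eta}.
\]
The expected regret is therefore at most $2\log m/\eta+\frac32\eta NT\le4\sqrt{NT\log m}$.
\end{proof}

\end{document}
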